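# Bounded-State Transformers with Local, Nested-Loop Position Coupling Cannot Beat the Schoolbook Scratchpad

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2025) obtained length generalization in both operands of multiplication by combining multi-level Position Coupling with the schoolbook scratchpad. For operands of $n\ge m$ digits, this scratchpad has $\Theta(nm)$ tokens. We prove that this length is optimal within a broad formalization of their method. We allow any scratchpad contents and any number of ID levels, provided that the positions and IDs come from nested loops that are affine in the operand lengths. The Transformer may have any fixed depth and global softmax attention. It keeps boundedly many bits per token and resolves ID differences only within a window $\Delta$. At every fixed rational ratio $n/m$, and at all sufficiently large ratios, a scratchpad of $o(nm)$ tokens gives exponentially small accuracy on random operands once $m/\Delta$ is large. Without the loop assumption, multiplying two $n$-digit operands still requires $\Omega(\log n/\log\log n)$ numbers of $O(n)$ digits with consecutive IDs. Finally, arranging the operand digits in $d$ nested levels of groups reduces the cost to $O(n^{1+2/d})$ tokens.

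## 1 Introduction

Position Coupling gives related digits the same position ID (Cho et al., 2024; McLeish et al., 2024). Cho et al. (2025) combined several levels of such IDs with a scratchpad (Nye et al., 2021), so that each prediction needs only a few tokens, which the IDs locate. Their scratchpad for multi-operand addition is about as long as the query. Their scratchpad for multiplication is quadratic.

Is this cost necessary? Integers can be multiplied in nearly linear time (Schönhage & Strassen, 1971). A designer can add ID levels, reverse or interleave numbers, and use strided IDs that resemble the access pattern of a Fourier transform. A deep model can also compute much more at each step than a sum of two digits. Any of these might yield a shorter scratchpad. The question is part of the first problem left open by Cho et al. (2025), who ask for principles governing the design of scratchpads and couplings.

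We show that none of these choices helps, as long as the format consists of affine loops over the operand lengths and the model has bounded states and local coupling. The proof shows that a subquadratic format is essentially one-dimensional, and that a one-dimensional coupling cannot mix digits well enough to multiply.

### 1.1 Summary of Contributions

- **A tight quadratic bound.** For nested-loop formats and bounded-state, locally coupled models, multiplication needs $\Omega(nm)$ tokens at fixed rational or sufficiently large ratios $n/m$ (Theorem 4.1). Below this length, accuracy on random operands much longer than the window is at most $2^{-m/1000}$. A 1-layer model attains $O(nm)$ on the format of Cho et al. (Proposition 3.1).
- **A superlinear bound without loops.** Suppose the scratchpad consists of $\Theta(n)$-digit numbers with consecutive IDs, whose starting values depend arbitrarily on $n$. Then these models need $\Omega(n\log n/\log\log n)$ tokens, even with $\frac14\log_2 n$ bits of state and a window of $\sqrt n$ (Theorem 4.2).
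- **Other operations.** Under the assumptions of the first result, exact squaring, division, remainder and square root need $\Omega(n^2)$ tokens (Corollary 4.3).
- **A way around the bound.** If the operand digits are grouped in $d$ levels and the loops range over the group size, a 1-layer model needs only $O(n^{1+2/d})$ tokens (Theorem 5.1).

## 2 Preliminaries

The operands $A$ and $B$ are independent and uniform among integers with exactly $n$ and $m$ decimal digits, where $n\ge m$. This is the test distribution of Cho et al. (2025).

**Layouts.** A *layout* for $(n,m)$ is a sequence of $T$ positions. Each position $u$ carries $k$ integer IDs $p(u)=(p_1(u),\dots,p_k(u))$. Every operand digit occupies one designated position, and $n+m$ other positions are designated for the answer. The model fills all non-operand positions. *Accuracy* is the probability that the answer positions hold the digits of $AB$. We place no requirement on the scratchpad contents.

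**Definition 2.1 (Loop format).** A *loop format* is a family of layouts such that:

1. the set of all triples $(n,m,p(u))$ is definable in Presburger arithmetic, the first-order theory of the integers with addition and order;
2. within each layout, the ID vectors are distinct and occur in lexicographic order;
3. one level records the significance of each operand digit.

Any fixed program of nested loops with affine bounds and affine IDs gives a loop format. We prepend its statement numbers and loop counters as additional levels, which the model is free to ignore. Reversals, strides, triangular loops and tests modulo constants are all allowed.

**Models.** For a query position $u$ and a key position $v$, define

$$\operatorname{rel}(u,v)=\big(\operatorname{clip}_\Delta(p_\ell(u)-p_{\ell'}(v))\big)_{\ell,\ell'\le k},$$

where $\Delta\ge1$ is an integer and $\operatorname{clip}_\Delta$ truncates to $[-\Delta,\Delta]$. IDs may thus be compared across levels as well as within them.

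**Definition 2.2 ($(b,\Delta)$-model).** Each position $u$ has a token $s_0(u)$ and layer states $s_1(u),\dots,s_L(u)$. The *full state* $(s_0(u),\dots,s_L(u))$ lies in a fixed set of size at most $2^b$. The state $s_i(u)$ is an arbitrary function of $i$, $u$, $s_{i-1}(u)$ and the multiset

$$\{\!\{(\operatorname{rel}(u,v),\,s_{i-1}(v)):v\preceq u\}\!\}.$$

The next token, unless it is an operand digit, is an arbitrary function of $u$ and $s_L(u)$. The first token is fixed or is an operand digit.

This includes softmax attention over the entire context, at any temperature and with exact attention sums. It includes arbitrary feed-forward maps and arbitrary positional scores inside the window. Position IDs do not count toward the $b$ bits, and the model may be chosen separately for each $(n,m)$.

We think of $\Delta$ as the training length, because training with random offsets displays only same-level ID differences of that order. Real-valued Transformers are covered when they decode with a margin.

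**Proposition 2.3.** *Consider a Transformer whose content vectors and values lie in a fixed cube, with uniformly Lipschitz value, feed-forward and readout maps. Suppose each attention logit is a uniformly Lipschitz function of the two content vectors, plus an arbitrary function of $u$, the two tokens and $\operatorname{rel}(u,v)$. For every $\gamma>0$ there are $b$ and $\eta>0$, independent of the layout and of $\Delta$, such that a $(b,\Delta)$-model reproduces every greedy generation whose logit margins are at least $\gamma$. This remains true if each attention distribution is perturbed by at most $\eta$ in $\ell_1$.*

The proof is in Appendix C.1. The addition Transformer of Cho et al. (2025) has this form. It has 19 content coordinates, and its logarithmically many position coordinates serve only to select matching IDs.

### 2.1 Related Works

**Length Generalization.** Local positional interactions are central to the guarantees of Huang et al. (2025) and Golowich et al. (2025). The latter also propose letting the model predict its own IDs, which our lower bounds do not cover. Kraus et al. (2026) study barriers to length-generalizable scratchpads and ways to overcome them. Yang et al. (2025) use finite-precision states with exact attention sums, as we do.

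**Scratchpad Lower Bounds.** Amiri et al. (2025) prove an $\Omega(n)$ bound for multiplication under unique hard attention and give a nearly linear construction. Baliga & Kim (2026) also study multiplication scratchpads under hard attention. Unrestricted position embeddings can store a circuit and evaluate one gate per token (Li et al., 2024). A superlinear bound for such models would therefore be a superlinear circuit lower bound. We instead use the structure of Position Coupling, and we know of no earlier quadratic bound for it.

Appendix A credits the sources of our techniques.

## 3 Warm-up: The Schoolbook Scratchpad Works at Every Length

The format of Cho et al. (2025) has two stages of $m$ rows each. In stage 1, row $r$ holds $A$ times the $r$-th lowest digit of $B$. In stage 2, row $r$ holds the sum of the first $r$ shifted products. Each row starts with a separator at column $j=0$ and lists its digits from the least significant.

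| Position | Range | IDs |
|---|---|---|
| Digit of $A$ of significance $i$ | $0\le i<n$ | $(i+2,\,0,\,0)$ |
| $r$-th lowest digit of $B$ | $1\le r\le m$ | $(0,\,r,\,0)$ |
| Stage 1, row $r$, column $j$ | $0\le j\le n+1$ | $(j+1,\,r,\,j+r)$ |
| Stage 2, row $r$, column $j$ | $0\le j\le n+m$ | $(0,\,r,\,j+1)$ |

With its counters prepended, this is a loop format of length $\Theta(nm)$.

**Proposition 3.1.** *On this format, a 1-layer 9-head softmax Transformer with $b=O(1)$ and $\Delta=2$ multiplies correctly at all lengths. Only its attention temperature depends on the lengths.*

The construction, in Appendix C.2, adapts the carry recovery of Cho et al. (2024). It shows that our restrictions on the model permit perfect length generalization.

## 4 Lower Bounds on the Integer Multiplication Task

### 4.1 Nested-Loop Formats

**Theorem 4.1.** *Fix a loop format, a state size $b$ and a rational number $\rho\ge1$. There is a constant $C$ such that the following holds for every $\Delta\ge1$. Suppose $m\ge C\Delta$, and either $n=\rho m$ or $n\ge Cm$. If the layout has at most $nm/C$ positions, then every $(b,\Delta)$-model has accuracy at most $2^{-m/1000}$.*

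Thus a subquadratic format can succeed only up to a constant multiple of the window, whereas the schoolbook format succeeds at every length with a window of 2. The full proof is in Appendix B. It has four steps.

**Short formats are one-dimensional.** Take $n=m$ for illustration. Two independent loops of linear length already write $\Omega(n^2)$ tokens. A shorter format therefore consists of boundedly many *runs*, along which every ID is an arithmetic progression. Coupling links the runs through maps such as $j\mapsto j+1$, $j\mapsto n-j$ and $j\mapsto 2j$.

**Affine couplings can be cut.** After deleting a small fraction of the positions, the graph of these maps falls into pieces of size $O(\Delta)$. This holds even for strided maps, under which the graph may have logarithmic diameter.

**Global attention needs little information.** A query sees all keys in a distant block through the same value of $\operatorname{rel}$. It needs only the histogram of their states. A summary of $n/1000$ bits can hold all block histograms and all deleted states. Given this summary, each piece can be computed from its own operand digits.

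**Multiplication needs more.** Color the pieces red and blue. With $B$ and the blue operand digits fixed, the blue answer digits take at most $2^{n/1000}$ values. However, multiplication by a random $B$ hashes the red digits of $A$ into the blue digits of $AB$, spreading them over far more values.

Both restrictions in Definition 2.2 are needed. With $\Delta=3n$, or with $b=\log_2 n+O(1)$, one multiset can identify every operand digit, and an arbitrary function of it can return any digit of the product.

### 4.2 Arbitrary Starting IDs

Only the first step uses loops. The other steps apply however the starting IDs of the numbers are chosen.

**Theorem 4.2.** *For every $k$ there is $c>0$ such that the following holds for all large $n=m$ and all $R\le c\log n/\log\log n$. Suppose a $k$-level layout has at most $Rn$ positions and consists of at most $R$ contiguous groups. Within each group, suppose every level is constant, counts up by one, or counts down by one. Then every $(b,\Delta)$-model with $b\le\frac14\log_2 n$ and $\Delta\le\sqrt n$ has accuracy at most $2^{-n/1000}$.*

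### 4.3 Other Arithmetic Operations

Here the operands are zero-padded to $n$ digits, and loop formats have the single parameter $n$.

**Corollary 4.3.** *Fix $b$ and a loop format for squaring, integer quotient, remainder or integer square root. There is $C$ such that, whenever $n\ge C\Delta$, any $(b,\Delta)$-model that is correct on all valid inputs uses more than $n^2/C$ positions.*

## 5 Shorter Scratchpads from Grouped Operands

The gap between linear and quadratic length arises because affine bounds in $n$ offer no loop of intermediate length. Grouping the digits supplies one. Write $n=g^d$, and index each operand digit by the $d$ base-$g$ digits of its significance. A *grouped loop format* satisfies conditions 1 and 2 of Definition 2.1 with $g$ as its parameter.

**Theorem 5.1.** *For every $d$ there is a grouped loop format of length $O(n^{1+2/d})$ on which a 1-layer Transformer with $b=O(1)$ and $\Delta=1$ multiplies all $n$-digit operands correctly, for every sufficiently large $g$. It has $O(1)$ heads, which compare IDs across levels.*

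The proof, in Appendix C.3, runs a fast multiplication algorithm through a hierarchy of buffers. The extra levels help here because they change the indexing of the query and the loop bounds. By Theorem 4.1, extra levels alone do not help.

## 6 Conclusion

For bounded-state, locally coupled Transformers, the multiplication scratchpad of Cho et al. (2025) has optimal order among loop formats, at the operand ratios covered by Theorem 4.1. A designer who wants a shorter one must leave this class, for example by grouping the operand digits.

**Limitation.** Locality is an assumption, and we do not derive it from training. The lower bounds do not cover operand-dependent IDs, adaptive stopping, or states wide enough to store an address. Theorem 4.1 makes no claim uniform over all intermediate ratios $n/m$, and its constant is too large to predict accuracy at the lengths used in experiments.

## A Additional Related Works

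**Information Transfer.** Cutting a multiplier and counting the bits that cross the cut is classical for VLSI and planar circuits (Abelson & Andreae, 1980; Lipton & Tarjan, 1980; Brent & Kung, 1981). Our coupling graphs need not be planar, and attention is global. The shared summary follows the common-bits viewpoint of Valiant (1977). Lemma B.4 uses the idea of multiplicative hashing (Dietzfelbinger et al., 1997). The closest analogue of Theorem 4.2 is the logarithmic lower bound of Brodnik et al. (1997) for multiplying words by shifts, additions and Boolean operations.

**Affine Maps.** Klawe (1984) proved that boundedly many one-dimensional affine maps with rational coefficients cannot form expanders. Lubotzky & Weiss (1993) relate non-expansion to amenability. Lemma B.2 is an explicit Følner-type argument in this tradition, combined with the correlated sampling of Kleinberg & Tardos (2002).

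**Oblivious Simulation.** Theorem 5.1 combines the dataflow analysis of Feautrier (1991) with a $g$-ary version of the simulation of Pippenger & Fischer (1979). Li & Wang (2025) obtain a related small polynomial overhead for Transformers through geometrically spaced attention offsets.

## B Formal Proof of the Lower Bounds

### B.1 Notation

Put $\varepsilon=10^{-3}$. A layout is *sorted* if its ID vectors are distinct and in lexicographic order. In a sorted layout, $\operatorname{rel}(u,v)$ determines whether $v\prec u$, $v=u$ or $v\succ u$.

An *$(R,S,\beta)$-layout* is a sorted layout partitioned into at most $R$ parts of the following two kinds. The parts need not be contiguous.

- A *run* is a list of positions $v_0,v_1,\dots$ with $p(v_j)=c+ja$, where $a,c\in\mathbb Z^k$ and $\|a\|_\infty\le S$. The entries of $a$ are its *slopes*. The runs contain at most $Rn$ positions in total.
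- A *cluster* has ID vectors within $\ell_\infty$ distance $\beta$ of each other and contains at most $\beta$ operand positions.

A model on a layout is *$\kappa$-separable* if there are

- a partition of the positions into classes of size at most $\kappa$, independent of the operands, and
- a function $\tau$ of the operands with at most $2^{\varepsilon n}$ values,

such that every token is determined by $\tau$ and the operand digits in its class.

### B.2 The Structure of Subquadratic Formats

**Lemma B.1.** *For each loop format and rational $\rho\ge1$, there are integers $R,S,C_0$ with the following property. Suppose $m\ge C_0$ and $T\le nm/C_0$. If $n=\rho m$, the layout is an $(R,S,0)$-layout. If $n\ge C_0m$, it is an $(R,S,Sm)$-layout.*

*Proof.* We use the following theorem (Ginsburg & Spanier, 1966; Eilenberg & Schützenberger, 1969). Every Presburger-definable set of integer vectors is a finite disjoint union of sets

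$$\Big\{q_0+\sum_{i=1}^{e}z_iq_i:z\in\mathbb N^e\Big\},$$

where $q_0,\dots,q_e$ are integer vectors and $q_1,\dots,q_e$ are linearly independent.

Apply this to the triples $(n,m,p(u))$ and consider one piece. Let $(\nu_i,\mu_i)$ be the first two coordinates of $q_i$. For $i\ge1$ they are nonnegative, and they are not both zero because layouts are finite. The positions that this piece contributes at $(n,m)$ correspond bijectively to the solutions $z\in\mathbb N^e$ of

$$\sum_i\nu_iz_i=n-\nu_0,\qquad \sum_i\mu_iz_i=m-\mu_0. \tag{1}$$

Their IDs are fixed affine functions of $z$. Assume that a solution exists. Below, $\mathbf e_i$ denotes a unit vector, and implicit constants depend only on the format and $\rho$.

*The case $n=\rho m$.* Restrict the set of triples to this line before decomposing it. Then $\mu_i>0$ for all $i\ge1$, and the two equations in (1) are equivalent. For large $m$, some coordinate of the solution, say $z_1$, is $\Omega(m)$.

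If $e\ge3$, we may add each of $\mu_1\mathbf e_2-\mu_2\mathbf e_1$ and $\mu_1\mathbf e_3-\mu_3\mathbf e_1$ any number of times up to a small multiple of $m$. This gives $\Omega(m^2)=\Omega(nm)$ solutions, which is impossible for large $C_0$. Hence $e\le2$. The solutions are then a single point or the integer points of a segment with a fixed direction. They form a run with bounded slopes and $O(n)$ positions.

*The case $n\ge C_0m$.* Call $i$ *long* if $\mu_i=0$, and *short* otherwise. Every short coordinate is at most $m$. For large $C_0$, a solution has a long coordinate of size $\Omega(n)$ and a short coordinate of size $\Omega(m)$. There are four cases.

1. There is one long index. Its coordinate is determined by the short ones and varies by $O(m)$, so all IDs vary by $O(m)$. One level records significance, so the piece has $O(m)$ operand positions. It is a cluster.
2. There are two long indices and one short index. The short coordinate is fixed, and the piece is a run as above.
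3. There are at least three long indices. The earlier argument, with $\nu$ in place of $\mu$, gives $\Omega(n^2)$ solutions.
4. There are two long indices and at least two short ones. Number them so that $1,2$ are long, $3,4$ are short, $z_1=\Omega(n)$ and $z_3=\Omega(m)$. The independent vectors
$$\nu_1\mathbf e_2-\nu_2\mathbf e_1,\qquad \nu_1(\mu_3\mathbf e_4-\mu_4\mathbf e_3)-(\mu_3\nu_4-\mu_4\nu_3)\mathbf e_1$$
preserve (1). We may add them up to $\Omega(n)$ and $\Omega(m)$ times, respectively, while staying in $\mathbb N^e$. This gives $\Omega(nm)$ solutions.

Cases 3 and 4 contradict $T\le nm/C_0$ for large $C_0$. $\square$

### B.3 Labels That Respect Affine Couplings

**Lemma B.2.** *Let $S,M\ge1$ be integers, and let $\mathcal C$ be a set of at most $Q$ integers. Put $D=2S+3$ and*

$$F=\Big\{\prod_{\text{primes }\pi\le S}\pi^{e_\pi}:0\le e_\pi<M\Big\},\qquad K=2|F|\,M^{Q|F|+1}D\max F.$$

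*Every finite set of integers has a random labeling $(Y_x)$ such that each label is shared by at most $K$ integers, and*

$$\Pr[Y_x\ne Y_{x'}]\le 2D/M$$

*whenever $|ax+c-a'x'-c'|\le D$ for some $c,c'\in\mathcal C$ and integers $a,a'$ with $1\le|a|,|a'|\le S$.*

*Proof.* Draw the following independently and uniformly: $\lambda$ from $F\cup(-F)$; an integer $t_{\varphi,c}\in[0,M)$ for each $(\varphi,c)\in F\times\mathcal C$; and an integer $\theta\in[0,MD\max F)$. Let $W_x$ be the distribution of

$$\lambda x+\sum_{\varphi,c}t_{\varphi,c}\,\varphi c+\theta.$$

There are at most $K$ joint choices of $(\lambda,t,\theta)$. Since $\lambda\ne0$, each integer belongs to the support of $W_x$ for at most $K$ values of $x$.

We bound three total variation distances, for every integer $x$.

- For $1\le|a|\le S$, we have $\mathrm{TV}(W_{ax},W_x)\le S/M$. Indeed, $a$ has at most $S$ prime factors counted with multiplicity. Thus $a\lambda$ leaves $F\cup(-F)$ with probability at most $S/M$.
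- For $c\in\mathcal C$, we have $\mathrm{TV}(W_{x+c},W_x)\le1/M$. Given $\lambda$, the change amounts to shifting $t_{|\lambda|,c}$ by one.
- For $|\delta|\le D$, we have $\mathrm{TV}(W_{x+\delta},W_x)\le1/M$. Given $\lambda$, the change shifts $\theta$ by at most $D\max F$.

Following the chain $x,\ ax,\ ax+c,\ a'x'+c',\ a'x',\ x'$ gives $\mathrm{TV}(W_x,W_{x'})\le D/M$.

Now draw independent pairs $(y,\xi)$, with $y$ uniform on the finite union of the relevant supports and $\xi$ uniform on $[0,1]$. Let $Y_x$ be the first $y$ with $\xi<W_x(y)$. The first pair accepted by $x$ or $x'$ is accepted by only one of them with probability

$$\frac{\sum_y|W_x(y)-W_{x'}(y)|}{\sum_y\max\{W_x(y),W_{x'}(y)\}}\le2\,\mathrm{TV}(W_x,W_{x'}).$$

Finally, $Y_x$ lies in the support of $W_x$, so each label is shared by at most $K$ integers. $\square$

### B.4 Separating the Transformer's Computation

**Lemma B.3.** *Consider a $k$-level $(R,S,\beta)$-layout. Put $D=2S+3$,*

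$$M=\lceil18bD^2R^2k^2/\varepsilon\rceil,\qquad w=\max\big\{\Delta+S,\ \lceil(12R2^b/\varepsilon)^2\rceil\big\},$$

*and take $K$ from Lemma B.2 with $Q=Rk$. If $n\ge21bR^2k^2(\beta+w)/\varepsilon$, then every $(b,\Delta)$-model is $RKw$-separable.*

*Proof.* Divide each run into blocks, putting $v_j$ in the block of index $\lfloor j/w\rfloor$. There are at most $Rn/w+R\le2Rn/w$ blocks.

Call a key $v$ on a run *near* a query $u$ if

$$|p_\ell(u)-p_{\ell'}(v)|\le\Delta+S \tag{2}$$

for some level $\ell$ and some level $\ell'$ with nonzero slope on the run of $v$. If $v$ is not near $u$, then $\operatorname{rel}(u,v)=\operatorname{rel}(u,v')$ for each neighbor $v'$ of $v$ on its run. This has two consequences.

**(i)** If a block has no key near $u$, then $\operatorname{rel}(u,\cdot)$ is constant on it. In particular, the block is entirely visible or entirely invisible to $u$.

**(ii)** The immediate predecessor $v$ of $u$ lies in a cluster, is an endpoint of a run, or is near $u$. Indeed, if $v$ is interior to a run, one of its neighbors $v'$ satisfies $v\prec u\preceq v'$. Hence $\operatorname{rel}(u,v)\ne\operatorname{rel}(u,v')$.

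*Classes.* Let $\mathcal C$ contain $\lfloor c/w\rfloor$ for the starting ID $c$ of each run at each level. Apply Lemma B.2 to the block indices. A block of index $J$ and all its positions receive label $Y_J$. Positions with the same label form a class, which has size at most $RKw$. Each cluster position forms its own class.

*Exposed blocks.* We expose three kinds of blocks:

- **(a)** the first and last block of each run;
- **(b)** every block containing a key $v$ that satisfies (2) for a query $u$ and level $\ell$ such that $u$ lies in a cluster or $\ell$ has slope zero on the run of $u$;
- **(c)** every block containing a query $u$ that satisfies (2), with both slopes nonzero, for a key with a different label.

For (b), fix the query's part, the key's run and the two levels. The query IDs lie in an interval of length at most $\beta$. The keys concerned are therefore at most $\beta+3w$ consecutive positions of their run, and their blocks contain at most $\beta+5w$ positions. Hence (a) and (b) together expose at most $2Rw+R^2k^2(\beta+5w)$ positions.

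For (c), write the two IDs in (2) as $aj+c$ and $a'j'+c'$, and let $J,J'$ be the block indices. The first ID differs from $w(aJ+\lfloor c/w\rfloor)$ by at most $(S+1)w$, and likewise for the second. Since $\Delta+S\le w$,

$$\big|aJ+\lfloor c/w\rfloor-a'J'-\lfloor c'/w\rfloor\big|\le D.$$

A given block has at most $Rk^2(2D+1)$ such partner blocks. By Lemma B.2, it is of kind (c) with probability at most $6D^2Rk^2/M$. Fix a labeling for which (c) exposes at most $6D^2R^2k^2n/M$ positions. These choices do not depend on the operands.

*The summary.* Run the model on the operands, and let $\tau$ record:

1. the operand digits in clusters and the full states in blocks of kinds (a) and (b);
2. the full states in blocks of kind (c);
3. the histogram of full states in every block.

Item 1 takes at most $7bR^2k^2(\beta+w)\le\varepsilon n/3$ bits. Item 2 takes at most $\varepsilon n/3$ bits by the choice of $M$. A histogram has at most $(w+1)^{2^b}$ values, and $\log_2(w+1)\le2\sqrt w$. Thus item 3 takes at most $4R2^bn/\sqrt w\le\varepsilon n/3$ bits. Therefore $\tau$ has at most $2^{\varepsilon n}$ values.

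*Reconstruction.* We claim that $\tau$ determines the states of all cluster positions, and that $\tau$ together with the operand digits of label $y$ determines the states of label $y$. We use induction along the sequence and, within a position, along the layers.

Exposed states are recorded in $\tau$. Let $u$ be any other position. Every block with a key near $u$ is exposed or has the same label as $u$. If $u$ is in a cluster, every such block is exposed.

If the token at $u$ is an operand digit, it is available by assumption or from item 1. Otherwise it is the fixed first token or is determined by the predecessor's state. That state is available by (ii) and induction.

It remains to assemble the multiset in Definition 2.2 at each layer. The required states of visible cluster keys are available by induction. For blocks with a near key, they are available from $\tau$ or by induction. For every other block, (i) shows that its histogram determines its contribution. This determines the next layer state and completes the induction. $\square$

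### B.5 Multiplication Is Not Separable

**Lemma B.4.** *If $n\ge m\ge2000\kappa$, then a $\kappa$-separable model has accuracy at most $2^{-m/1000}$.*

*Proof.* Put $h=\lfloor(m-1)/5\rfloor$ and $N=\lfloor(n-1)/(5h)\rfloor$. Then $N\ge1$, so $hN\ge(n-1)/10$.

For each $a\in\{0,5h,\dots,5h(N-1)\}$, form a *window*. Its inputs are the digits of $A$ with significance in $[a,a+h)$. Its outputs are the answer positions with significance in $[a+4h,a+5h)$. No window contains the leading digit of $A$, so all these inputs are independent uniform digits.

*Coloring.* Color each class red or blue, independently and uniformly. Among any $h$ positions, the number of red ones has mean $h/2$ and variance at most $\kappa h/4$. Call a window *balanced* if it has at least $h/4$ red inputs and at least $h/4$ blue outputs. By Chebyshev's inequality, each window is balanced with probability at least $1-8\kappa/h\ge1/2$. Fix a coloring with at least $N/2$ balanced windows.

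*One window.* In a balanced window, let $I\subseteq[0,h)$ and $O\subseteq[4h,5h)$ be the offsets of the red inputs and the blue outputs. Put $X=\sum_{i\in I}A_{a+i}10^i$, and let $X'$ be an independent copy. Define

$$\operatorname{col}(B)=\Pr_{X,X'}\big[\text{every digit of }(X-X')B\bmod10^{5h}\text{ indexed by }O\text{ is }0\text{ or }9\big].$$

Suppose $X\ne X'$. Then $0<|X-X'|<10^h<2^{4h}$, so $\gcd(X-X',10^{5h})$ divides $10^{4h}$. Since $5h\le m-1$, the residue $B\bmod10^{5h}$ is uniform. Hence $(X-X')B\bmod10^{5h}$ is uniform on a subgroup that contains all multiples of $10^{4h}$. Its top $h$ digits are therefore independent and uniform. It follows that

$$\mathbb E_B\operatorname{col}(B)\le10^{-|I|}+5^{-|O|}\le2\cdot2^{-h/2}.$$

Call the window *good for $B$* if $\operatorname{col}(B)\le2^{-h/4}$. By Markov's inequality, it fails to be good with probability at most $2\cdot2^{-h/4}$. Apply Markov's inequality again to the fraction of balanced windows that fail. With probability at least $1-4\cdot2^{-h/4}$ over $B$, at least $N/4$ windows are good.

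*All windows.* Fix such a $B$. Also fix every digit of $A$ except the red inputs of balanced windows. By separability, the model's blue outputs now take at most $2^{\varepsilon n}$ values.

The true digits of $AB$ in $[a,a+5h)$ are those of $(XB+Z)\bmod10^{5h}$, where $Z$ depends only on the fixed data and on lower windows. If two numbers agree in a digit, their difference modulo $10^{5h}$ has $0$ or $9$ in that digit, according to the borrow. So, conditioned on the lower windows, any prescribed pattern on $O$ has probability at most $\sqrt{\operatorname{col}(B)}$. In a good window this is at most $2^{-h/8}$.

Reveal the windows from low to high. Any prescribed value of all the true blue outputs has probability at most $2^{-hN/32}\le2^{-(n-1)/320}$. A union bound over the model's possible blue outputs gives

$$\text{accuracy}\le4\cdot2^{-h/4}+2^{\varepsilon n-(n-1)/320}\le4\cdot2^{-m/24}+2^{-m/500}\le2^{-m/1000},$$

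where we used $n\ge m\ge2000$. $\square$

### B.6 Completing the Proofs

**Proof of Theorem 4.1.** Take $C\ge C_0$. Lemma B.1 gives an $(R,S,\beta)$-layout, with $\beta=0$ when $n=\rho m$ and $\beta=Sm$ otherwise. In Lemma B.3, $M$ and $K$ depend only on the format, $b$ and $\rho$, while $w=O(\Delta)$. For sufficiently large $C$, the hypotheses imply both $n\ge21bR^2k^2(\beta+w)/\varepsilon$ and $m\ge2000RKw$. Apply Lemmas B.3 and B.4. $\square$

These lemmas allow arbitrary starting IDs. The theorem therefore remains true after adding any offset to each level, however that offset depends on $n$ and $m$.

**Proof of Theorem 4.2.** Prepend the group number and the index within the group as two new levels. This gives an $(R,1,0)$-layout with $k+2$ levels. Here $F=\{1\}$ and $D=5$, so

$$M=O_k(\log^3n),\qquad K=10M^{R(k+2)+1},\qquad w=O(R^2\sqrt n).$$

For sufficiently small $c$ and large $n$, we have $K\le n^{1/4}$. Then $RKw\le n^{3/4+o(1)}$, and Lemmas B.3 and B.4 apply. $\square$

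**Proof of Corollary 4.3.** Suppose $T\le n^2/C$. The first case of Lemma B.1 and Lemma B.3 do not depend on the task. They show that the model is $\kappa$-separable with $\kappa=O(\Delta)$. Put $h=\lfloor n/10\rfloor$, and take $C$ large enough that $\kappa\le h/2$ and $h\ge n/11$.

For $0\le X<10^h$ and $2h\le s<3h$, we have

$$(5\cdot10^s+X)^2=25\cdot10^{2s}+X10^{s+1}+X^2,$$

$$\lfloor X10^s/10^s\rfloor=X,\qquad X10^s\bmod(10^s-1)=X,$$

$$\Big\lfloor\sqrt{25\cdot10^{2s}+X10^{s+1}+10^s}\Big\rfloor=5\cdot10^s+X.$$

In each identity, every digit of $X$ appears at one operand position and is reproduced at an answer position. One of these two positions is fixed, and the other moves with $s$. The remaining operand digits depend only on $s$.

For each digit of $X$, at most $\kappa$ values of $s$ put its two positions in the same class. Hence some $s$ separates at least $h-\kappa\ge h/2$ of these pairs. By averaging over colorings of the classes, some coloring gives at least $h/8$ pairs a red operand position and a blue answer position.

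Vary only those digits of $X$. Correctness requires at least $10^{h/8}$ different blue outputs, whereas separability permits at most $2^{n/1000}$. This is a contradiction. $\square$

## C Formal Constructions

### C.1 Rounding a Real-Valued Transformer

**Proof of Proposition 2.3.** Use the unperturbed attention rule, round each content vector to a grid of mesh $\eta$ after the embedding and after every layer, and retain the token in each state. The result is a $(b,\Delta)$-model, where $b$ depends only on $\eta$, the vocabulary, the depth and the cube.

Changing all logits by at most $\delta$ changes their softmax by at most $2\delta$ in $\ell_1$, regardless of the biases and the number of keys. On a common token prefix, the largest content error $E_i$ after layer $i$ therefore satisfies $E_i\le C'(E_{i-1}+\eta)$, with $E_0\le\eta$. This also accounts for the permitted perturbation, and $C'$ is independent of the layout and of $\Delta$.

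Choose $\eta$ so that every readout logit changes by less than $\gamma/2$. By induction over decoding steps, both models generate the same tokens. $\square$

### C.2 The Schoolbook Transformer

**Proof of Proposition 3.1.** The embedding marks each position as belonging to $A$, $B$, stage 1 or stage 2. The zero pattern of its IDs supplies this mark.

Each head gives logit $0$ to keys with a prescribed mark and prescribed ID differences, logit $-\alpha$ to BOS, and logit $-2\alpha$ to all other keys. Take $\alpha=\ln(10T)$. If matching keys exist, they receive more than $0.9$ of the attention. Otherwise BOS does. After rounding, a head can thus return a unique matching token or report whether a match exists.

Let the current IDs be $(p_1,p_2,p_3)$. The nine heads look for:

- the digits of $A$ with first ID $p_1$ and $p_1+1$;
- the digits of $B$ with second ID $p_2$ and $p_2+1$;
- the stage-1 tokens with second ID $p_2$ and third ID $p_3$ and $p_3+1$;
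- the stage-2 tokens with second ID $p_2-1$ and third ID $p_3$ and $p_3+1$;
- any stage-1 token with third ID $p_3+1$.

In arithmetic, missing tokens and separators count as zero. The carry is zero at the start of a row.

In stage 1, suppose the current digit is $y$, the aligned digit of $A$ is $x$, and the digit of $B$ is $x'$. The incoming carry is at most $8$, so it equals $c=(y-xx')\bmod10$. The outgoing carry is $\lfloor(xx'+c)/10\rfloor$. Together with $x'$ and the next digit of $A$, this determines the next token. The row ends when the current token is a digit and $A$ has no digit with first ID $p_1$.

In stage 2, the same calculation applies with the sum of the two aligned digits in place of $xx'$. The row ends when the ninth head finds no match, which happens exactly at $p_3=n+m+1$.

In both stages, another row follows exactly when $B$ has a digit with second ID $p_2+1$. All these decisions form one finite lookup table, which the feed-forward layer implements. $\square$

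### C.3 The Grouped Format

**Proof of Theorem 5.1.**

*From loop programs to scratchpads.* Consider a fixed program of nested loops whose bounds, guards and array subscripts are affine in $g$ and the counters. Suppose its cells hold symbols from a finite alphabet and each assignment reads boundedly many cells.

Create one position for each executed assignment, holding the symbol written. Treat the query positions as the initial writers of the operand cells. Give each position the following IDs:

- its execution vector, which interleaves statement numbers and loop counters;
- the statement number of the next assignment executed;
- for each cell read by that assignment, the execution vector of the cell's last writer.

Execution order is lexicographic, so the next assignment and the last writers are Presburger-definable. This is a grouped loop format. As in Appendix C.2, one head per argument fetches its last writer by matching IDs, for which $\Delta=1$ suffices. A finite table then gives the next token. It remains to multiply with $O(g^{d+2})$ assignments.

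*The machine.* A multitape Turing machine multiplies in time $O(n\log^2n)$ (Schönhage & Strassen, 1971). Replace each tape by two stacks, so that each step pushes or pops at most one symbol per stack.

We simulate $g^{d+1}=gn$ steps, using $d+1$ nested counters that range over $[0,g)$. The first $2n$ steps push the operands. The last $2n$ steps pop the product into an output array. These phases are selected by the outermost counter, and the other counters index the digit. Between them, the machine computes and then idles. This leaves enough time when $g$ is large.

*The buffers.* Store each stack in buffers $0,\dots,d$, with buffer $0$ on top. Buffer $i$ has $4g$ slots, each an $i$-dimensional array of $g^i$ symbols. Its occupied slots are aligned at the bottom, and a marker records their number. Initially each buffer holds $2g$ slots of blanks. Machine steps act on buffer $0$.

For $i<d$, rebalance buffer $i$ after every $g^{i+1}$ steps, handling smaller $i$ first.

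- If it holds more than $3g$ slots, move its bottom $g$ slots, as one slot, onto the top of buffer $i+1$.
- If it holds fewer than $g$ slots, remove the top slot of buffer $i+1$ and insert it at the bottom as $g$ slots.

Both moves preserve the stack. Between consecutive rebalancings, a buffer gains or loses one slot at most $g$ times. By induction, its occupancy lies in $[g,3g]$ after rebalancing and in $[0,4g]$ at all times. Buffer $d$ changes at most $g$ times in total. Thus no buffer overflows or underflows.

*The cost.* A machine step takes boundedly many passes over buffer $0$, which is $O(g)$ assignments. Rebalancing buffer $i$ takes boundedly many passes over buffers $i$ and $i+1$, which is $O(g^{i+2})$ assignments. In each pass, markers and flags decide whether a cell is copied or left unchanged. The subscripts, including shifts by $g$ slots, are affine and independent of the data.

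Buffer $i$ is rebalanced $g^{d-i}$ times. Including initialization and a final copy of the output array, the total is $O(g^{d+2})=O(n^{1+2/d})$. $\square$
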